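# Narrow Assumption-Lean Bounds on Network Effects in Cluster Randomized Trials Without an Accurate Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cluster randomized trials with noncompliance, the network effects among never-takers, always-takers and compliers are only partially identified. Park and Kang narrow the bounds by classifying compliance types, and later covariate-assisted bounds also rest on prediction. We ask how much predictive power is needed. We study completely randomized trials with $J$ clusters of fixed size and binary outcomes. Coverage is required in every finite population, and length is measured under a working model with i.i.d. clusters.

First, we give a semidefinite program that uses noisy totals over blocks of clusters and stays valid if the totals are wrong. With Gaussian noise and a growing number of polynomially large blocks, its limiting bounds are sharp among all valid procedures. Sufficiently precise totals of compliance types, by position within the cluster, make the bounds arbitrarily narrow even though no classifier of never-takers, always-takers or outcomes beats the base rate by more than $O(J^{-1/2})$. Second, if arbitrary covariates reduce cross-entropy loss by at most a small $\kappa$ per cluster, every valid interval for a partially identified effect has expected length at least of order $1/(1+J\kappa)$. An example attains this order.

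*Keywords:* Bounds, Noncompliance, Partial Identification, Randomization Inference, Semidefinite Programming

## 1 Introduction

### 1.1 Motivation: Compliance Classifiers and Aggregate Counts of Refusers

Consider a cluster randomized trial (CRT) that offers masks or vaccines to households. People who refuse may still be protected by relatives who accept. This spillover effect is hard to learn because refusers are recognizable only in treated households, while their control outcomes are seen only in control households (Kang and Keele, 2018).

Park and Kang (2023) bound the effect by passing a compliance classifier to a linear program. Their bounds do not require a correct classifier, and they close when the classifier is perfect. They are sharp given the classifier, but the authors leave open how narrow the bounds could be given the covariates.

A natural guess is that the best possible prediction of compliance and outcomes sets the limit. We show that under randomization inference this guess is wrong by as much as it can be. Suppose a registry publishes approximate counts of refusers in large districts. Such counts say almost nothing about any one household, and bounds based on prediction can remain essentially $[0,1]$. Yet the counts can give an arbitrarily short confidence interval, whose coverage does not depend on the registry being right.

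### 1.2 Our Contributions and Prior Work

Our coverage statements hold for every finite population. Our statements about length are under a working model with i.i.d. clusters.

1. We add one matrix inequality to the marginal constraints and obtain finite-sample intervals for all three network effects (Theorem 3.1).
2. For many large blocks whose totals carry Gaussian noise, we find the exact limit of what any valid interval can achieve, and our interval attains it (Theorem 3.2). The limit can be arbitrarily narrow with nearly useless classifiers (Corollary 3.1).
3. For arbitrary covariates with a small predictive gain $\kappa$, we prove a lower bound of order $1/(1+J\kappa)$ on expected length and match it in an example (Theorems 4.1 and 4.2). In the same example, bounds based on prediction have length $1-O(\sqrt\kappa)$, up to a term for the size of the classifier family (Proposition 2.1).

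Covariates have been used to narrow such bounds by Long and Hudgens (2013), Miratrix et al. (2018) and Kennedy et al. (2020). Ji et al. (2023), Levis et al. (2025) and Semenova (2025) estimate bounds that are computed conditionally on a unit's covariates and then averaged. Those bounds are sharp when units, together with their covariates, are sampled independently. Block totals fall outside that model, which is why we can improve on them. Totals are also the usual data in ecological inference, where point identification generally requires assumptions about contextual effects (Cho and Manski, 2008). Our coverage needs no such assumption.

Our method uses a known fact: the randomization distribution depends on the joint distribution of the potential outcomes (Copas, 1973; Christy and Kowalski, 2024; Kline and Masten, 2025). The closest work is Chen et al. (2026). Without covariates, they show that exploiting this dependence amounts to learning a correlation from one normal draw, so little can be learned. We determine how much covariate information changes that conclusion.

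Several of our ingredients have precedents. Harshaw et al. (2021) use semidefinite constraints to bound unobservable variances. The correlation bound in our example has the form familiar from statistical matching (Kadane, 1978). Hadar et al. (2019) estimate correlations from short summaries under a trusted model. Lemma A.3 uses the standard noise-operator argument (O'Donnell, 2014).

## 2 Setup

### 2.1 Review: Notation and Assumptions

There are $J$ clusters with $n$ members each. A uniformly random set of $m=pJ$ clusters is treated, and $Z_j\in\{0,1\}$ is the assignment of cluster $j$. Both $n$ and $p\in(0,1)$ are fixed. There is no interference between clusters. These are Assumptions (A1) and (A2) of Park and Kang.

Under assignment $z$, cluster $j$ has treatment receipts $D_j^{(z)}\in\{0,1\}^n$ and outcomes $Y_j^{(z)}\in\{0,1\}^n$, where outcome 1 means no infection. We call $o_j^{(z)}=(D_j^{(z)},Y_j^{(z)})$ a *record* and $\omega_j=(o_j^{(1)},o_j^{(0)})$ the cluster's *profile*. The network exclusion restriction and the two monotonicity assumptions, (A4)–(A6), say that each profile lies in the finite set
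$$\Omega=\{\omega:\ D^{(0)}\le D^{(1)},\ \ Y^{(0)}\le Y^{(1)},\ \ Y^{(0)}=Y^{(1)}\text{ if }D^{(0)}=D^{(1)}\}.$$
We omit (A3), which asks for at least one complier. The investigator observes $Z$, the records $o_j^{(Z_j)}$, and the collection $X$ of all pre-treatment covariates.

We write $A\succeq B$ if $A-B$ is positive semidefinite, and $A\oplus B$ for a block-diagonal matrix. Matrix norms are Frobenius norms, and $|\mathrm{CI}|$ is the length of an interval.

### 2.2 Causal Estimands of Interest and Problem Statement

A member is a never-taker (NT), always-taker (AT) or complier (CO) if $(D_{ji}^{(0)},D_{ji}^{(1)})$ equals $(0,0)$, $(1,1)$ or $(0,1)$, respectively. For a type $t$, let $N_t(\omega)$ count the members of type $t$, and let $A_t(\omega)$ sum $Y_i^{(1)}-Y_i^{(0)}$ over them. Thus $0\le A_t\le N_t\le n$. For a distribution $\Gamma$ on $\Omega$, put
$$\tau_t(\Gamma)=E_\Gamma A_t/E_\Gamma N_t,\qquad 0/0=0.$$
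The network effects are $\tau_t=\tau_t(\Gamma_J)$, where $\Gamma_J$ is the empirical distribution of the profiles.

**Definition 2.1.** A possibly randomized interval $\mathrm{CI}$ computed from the data is *assumption-lean* at level $1-\alpha$ if it covers $\tau_t$ with probability at least $1-\alpha$ for every fixed $(\omega_1,\dots,\omega_J)\in\Omega^J$ and every fixed value of $X$.

To compare lengths we use a *working model*. In it, the profiles are i.i.d. from a fixed $\Gamma_0$, the covariates may depend on them in any way, and $Z$ is independent of both. A subscript 0 denotes moments under $\Gamma_0$. We consider only types with $\pi_t=E_0N_t/n>0$.

Let $\mathcal G_0$ be the set of distributions on $\Omega$ that give each of the two records the same law as $\Gamma_0$ does. All of them have $E_\Gamma N_t=n\pi_t$. The width of the bounds without covariates is
$$\Delta_t=\max_{\Gamma\in\mathcal G_0}\tau_t(\Gamma)-\min_{\Gamma\in\mathcal G_0}\tau_t(\Gamma).$$

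We measure the predictive power of the covariates by their *gain*
$$\kappa=\frac1J\sum_j\max_{z\in\{0,1\}}I\big(o_j^{(z)};X\mid\omega_{-j}\big),$$
where $I$ is mutual information in nats and $\omega_{-j}$ lists the other profiles. This is the cross-entropy loss saved by the best predictor of a record, even if it is given all potential outcomes of the other clusters. By Pinsker's inequality, no such predictor of NT status, AT status or an outcome beats the accuracy of the best constant guess by more than $\sqrt{\kappa/2}$, on average over clusters.

Our question is how short an assumption-lean interval can be when $\kappa$ is small.

### 2.3 A Running Example and the Limit of Classifiers

**(Pairs)** Each household has one NT and one CO. Nobody is infected under treatment, and exactly one member is infected under control. Let $a_j=1$ if member 1 is the NT, and $a_j=-1$ otherwise. Let $b_j=1$ if member 1 is infected under control, and $b_j=-1$ otherwise. Under $\Gamma_0$, the pair $(a_j,b_j)$ is uniform on $\{-1,1\}^2$.

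Here $\tau_{\rm NT}$ is the fraction of households with $a_j=b_j$, and $\Delta_{\rm NT}=1$.

Park and Kang's three binary classifiers give each two-person household one of 64 labels. Permuting the control records among households with the same label preserves their assumptions and every population-level input of their linear program. Their bounds therefore fall under part (b) below.

**Proposition 2.1.** *Consider (Pairs) with any covariates of gain $\kappa$.*

*(a) Take the Fréchet bounds on $P(a_j=b_j\mid X,\omega_{-j})$ and average them over $j$. The result has expected length at least $1-2\sqrt{2\kappa}$.*

*(b) Suppose the vector of labels is chosen, in any way, from a list of at most $e^H$ vectors determined by $X$. Suppose an interval contains $\tau_{\rm NT}$ for every permutation of control records within labels. Then its expected length is at least $1-2\sqrt{2\kappa+2(H+45)/J}$.*

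A fixed function of $X$, such as the Bayes classifier, has $H=0$. Families of bounded VC dimension have $H=O(\log J)$. All of these bounds become uninformative as $\kappa\to0$ and $J\to\infty$.

## 3 Analyzing Network Effects with Block Totals

### 3.1 Overview

Before randomization, divide the clusters into blocks $B_1,\dots,B_K$ of size $s=J/K$. Each block has a covariate $X_k\in\mathbb R^q$, such as a vector of reported counts. The blocks play no part in the assignment.

To see why totals help, take (Pairs) and suppose that $\sum_{j\in B_k}a_j$ is known. Subtracting the treated households gives the sum of $a_j$ over the controls. Randomization makes this sum fluctuate together with the control sum of $b_j$, with covariance close to $p(1-p)\sum_{j\in B_k}a_jb_j$. This is the quantity we need, and each block supplies one draw.

An assumption-lean method cannot trust the totals. We use instead a fact that holds whatever they are. The variation between blocks that remains after any linear adjustment for $X_k$ is, up to a small error, at least the variation created by randomization.

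### 3.2 Bounds with a Semidefinite Program

Let $d=2\cdot4^n$, and let $e_z(\omega)\in\mathbb R^d$ be the indicator vector of the pair $(z,o^{(z)})$. Define
$$g=pe_1+(1-p)e_0,\qquad \delta=e_1-e_0,\qquad V(\Gamma)=p(1-p)E_\Gamma\,\delta\delta^\top .$$
The vector $E_\Gamma g$ encodes the laws of the two records, while $V(\Gamma)$ depends on how they are paired. From the data, compute
$$T_k=\sum_{j\in B_k}e_{Z_j}(\omega_j),\qquad W_k=\begin{pmatrix}X_k\\T_k\end{pmatrix},\qquad \widehat g=\frac1J\sum_kT_k,\qquad \widehat M=\frac1J\sum_k(W_k-\bar W)(W_k-\bar W)^\top,$$
where $\bar W$ is the mean of the $W_k$. Let $\widehat{\mathcal G}$ be the set of distributions $\Gamma$ on $\Omega$ satisfying
$$\|E_\Gamma g-\widehat g\|\le\sqrt{\frac3{\alpha J}},\qquad \widehat M\succeq0\oplus\{V(\Gamma)-\epsilon_KI_d\},\qquad \epsilon_K=\sqrt{\frac{12}{\alpha K}}+\frac{4(q+d)}{\alpha K}. \tag{1}$$
Let $\widehat{\mathrm{CI}}_t$ be the smallest closed interval containing $\{\tau_t(\Gamma):\Gamma\in\widehat{\mathcal G}\}$. Since $\tau_t$ is a ratio of linear functions of $\Gamma$, the endpoints can be found by bisection over semidefinite programs.

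**Theorem 3.1.** *For every $(\omega_1,\dots,\omega_J)\in\Omega^J$ and all $X_1,\dots,X_K$, we have $P(\Gamma_J\in\widehat{\mathcal G})\ge1-\alpha$. In particular, the three intervals $\widehat{\mathrm{CI}}_t$ are simultaneously assumption-lean.*

### 3.3 Theoretical Properties

We evaluate length under the following working model.

**(Totals)** For a fixed $h:\Omega\to\mathbb R^q$ and a fixed covariance matrix $\Lambda$,
$$X_k=\sum_{j\in B_k}h(\omega_j)+\sqrt s\,\zeta_k,$$
where the $\zeta_k$ are i.i.d. $N(0,\Lambda)$ and independent of the profiles.

Given $\omega_{-j}$, the covariates reveal only $h(\omega_j)+\sqrt s\,\zeta_k$ about cluster $j$. Mutual information is at most the mean Kullback–Leibler divergence of this observation from $N(E_0h,s\Lambda)$. For positive definite $\Lambda$, this gives
$$\kappa\le\operatorname{tr}\{\Lambda^{-1}\mathrm{Cov}_0(h)\}/(2s). \tag{2}$$

Put $\Sigma_X=\mathrm{Cov}_0(h)+\Lambda$ and define
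$$S(\Gamma)=\begin{pmatrix}\Sigma_X&\mathrm{Cov}_0(h,g)\\ \mathrm{Cov}_0(g,h)&\mathrm{Cov}_\Gamma(g)\end{pmatrix},\qquad \mathcal G^*=\{\Gamma\in\mathcal G_0:S(\Gamma)\succeq0\}.$$
The set $\mathcal G^*$ is compact and convex, and it contains $\Gamma_0$. Let $[\mathrm{LB}_t,\mathrm{UB}_t]$ be the range of $\tau_t$ over $\mathcal G^*$.

**Theorem 3.2.** *Assume (Totals) and fix $\eta>0$.*

*(a) If $K\to\infty$, with any block sizes $s$, then*
$$P\{\widehat{\mathrm{CI}}_t\subseteq[\mathrm{LB}_t-\eta,\mathrm{UB}_t+\eta]\}\to1.$$

*(b) If $\Lambda$ is positive definite, $J\to\infty$ and $s\ge J^c$ for some $c>0$, then every sequence of assumption-lean intervals satisfies*
$$\liminf P\{\mathrm{CI}\supseteq[\mathrm{LB}_t+\eta,\mathrm{UB}_t-\eta]\}\ge1-2\alpha.$$

Part (b) concerns all procedures, not only those that use $\widehat M$. It allows far more blocks than clusters per block, so that even very small differences in higher moments could be detected. Its proof builds populations with different effects whose observed data agree to any prescribed polynomial order in $1/s$.

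Neither theorem uses any property of $\Omega$ beyond finiteness. Unequal but bounded cluster sizes, or the labels of a fixed classifier, can therefore be written into both records.

The bounds $[\mathrm{LB}_t,\mathrm{UB}_t]$ do not depend on $s$, while the gain (2) vanishes as $s$ grows. This has the following consequence for totals that count only compliance types.

**Corollary 3.1.** *Assume (Totals) with any $\Gamma_0$. Let $h$ list the NT and AT indicators of members $1,\dots,n$, and let $\Lambda=\lambda I$ with $\lambda>0$. Then*
$$\mathrm{UB}_t-\mathrm{LB}_t\le\frac{2\sqrt\lambda}{\pi_t},\qquad \kappa\le\frac{nK}{4\lambda J}.$$
*For every $\eta>0$ there are $K$ and $\lambda$, not depending on $s$, such that $P(|\widehat{\mathrm{CI}}_t|\le\eta)\ge1-\eta$. With these choices, $\kappa=O(1/J)$.*

For (Pairs) the sharp bounds are explicit. Take $h=a$ and $\Lambda=\lambda$, and write $\rho=E_\Gamma ab$. The condition $S(\Gamma)\succeq0$ becomes
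$$\begin{pmatrix}1+\lambda&1&0\\1&1&\rho\\0&\rho&1\end{pmatrix}\succeq0.$$
Let $r^2=1/(1+\lambda)$ be the squared correlation between the reported and true totals. The condition is then $\rho^2\le1-r^2$, so the bounds on $\tau_{\rm NT}$ are $(1\pm\sqrt{1-r^2})/2$. Table 3.1 gives some values.

| $r^2$ | Upper bound on classifier accuracy at $s=10^4$ | $[\mathrm{LB}_{\rm NT},\mathrm{UB}_{\rm NT}]$ |
|---|---|---|
| 0.75 | 50.9% | $[0.25,\ 0.75]$ |
| 0.91 | 51.6% | $[0.35,\ 0.65]$ |
| 0.99 | 55.0% | $[0.45,\ 0.55]$ |

*Table 3.1. Values for (Pairs), computed from (2) and the formula above. As $s\to\infty$, the accuracy tends to 50% and the last column does not change.*

## 4 Analyzing Network Effects with Arbitrary Covariates

Corollary 3.1 shows that a gain equal to a large multiple of $1/J$ can suffice. No covariates can do with a gain of smaller order.

**Theorem 4.1.** *Consider any working model with $\Delta_t>0$ and gain $\kappa$. For every assumption-lean interval and all $\varepsilon,\eta\in(0,1]$,*
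$$P\{|\mathrm{CI}|\ge(1-\eta)\varepsilon\Delta_t\}\ge1-2\alpha-\sqrt{2\varepsilon J\kappa}-\frac{27}{\eta^2\pi_t^2\Delta_t^2\,\varepsilon J}. \tag{3}$$
*If $\alpha<1/2$, there are positive constants $c,\kappa_0,J_0$, depending only on $\alpha$ and $\Gamma_0$, such that*
$$E|\mathrm{CI}|\ge\frac{c}{1+J\bar\kappa}\qquad\text{whenever }\kappa\le\bar\kappa\le\kappa_0\text{ and }J\ge J_0.$$

Suppose $J\to\infty$ and $J\kappa\to0$, and take $\varepsilon=1$ in (3). With limiting probability at least $1-2\alpha$, the interval is then essentially as wide as the bounds without covariates.

The dependence on $J\bar\kappa$ cannot be improved.

**Theorem 4.2.** *In (Pairs), for every $\bar\kappa\in(0,1]$ there are covariates with gain at most $\bar\kappa$ and an assumption-lean interval for $\tau_{\rm NT}$ such that*
$$E|\mathrm{CI}|\le\frac{C}{1+J\bar\kappa},$$
*where $C$ depends only on $\alpha$ and $p$.*

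The covariates in Theorem 4.2 are artificial. They consist of an untrusted claim about each product $a_jb_j$, together with one noisy total that lets the trial check all the claims at once. Their purpose is to show that Theorem 4.1 is tight.

## 5 Conclusion

When coverage rests on randomization, classification accuracy does not determine how narrow the bounds on network effects can be. In (Pairs), bounds based on prediction need a gain that stays away from zero to be informative. General procedures need only a gain of order $1/J$, and the best expected length at a small gain $\kappa$ has order $1/(1+J\kappa)$. For Gaussian totals over many large blocks, one matrix inequality gives the sharp bounds.

These results describe what is possible in large trials. The constants in (1) are conservative and would give nothing in a study of a hundred households. The totals must have errors of order $\sqrt s$ or less, which calls for a count of the trial population and not a small survey. We have not determined the sharp bounds for bounded block sizes, or the best rate in $J\kappa$ for covariates that depend on compliance alone.

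## Supplementary Material

Section A states three lemmas. Section B proves the results in the main text, and Section C proves the lemmas.

## A Useful Lemmas

We use two published facts about complete randomization.

**Poincaré inequality** (Diaconis and Shahshahani, 1987). If $Z^{ij}$ is $Z$ with entries $i$ and $j$ exchanged, then
$$\mathrm{Var}f(Z)\le\frac1{2J}\sum_{i<j}E\{f(Z)-f(Z^{ij})\}^2. \tag{4}$$

**Berry–Esseen bound** (Höglund, 1978). Let $u_1,\dots,u_J$ be real numbers with mean $\bar u$ and $Q=\sum_j(u_j-\bar u)^2>0$. The Kolmogorov distance between $\sum_jZ_ju_j$ and $N(m\bar u,\,p(1-p)Q)$ is at most
$$C_p\,Q^{-3/2}\sum_j|u_j-\bar u|^3, \tag{5}$$
where $C_p$ depends only on $p$.

Write $\xi_j=Z_j-p$ and $\delta_j=\delta(\omega_j)$. Since $e_{Z_j}(\omega_j)=g(\omega_j)+\xi_j\delta_j$, we have
$$T_k=\sum_{j\in B_k}g(\omega_j)+F_k,\qquad F_k=\sum_{j\in B_k}\xi_j\delta_j.$$
Let $F$ be the $K\times d$ matrix with rows $F_k^\top$, and let $G=F^\top F$.

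**Lemma A.1.** *For any fixed profiles:*

1. $E\|\widehat g-E_{\Gamma_J}g\|^2\le1/J$.
2. $-I/K\preceq EG/J-V(\Gamma_J)\preceq I/K$.
3. $E\|G-EG\|^2\le4J^2/K$.
4. $E\|\Pi F\|^2\le s\operatorname{rank}\Pi$ *for every fixed orthogonal projection $\Pi$ of $\mathbb R^K$.*

**Lemma A.2.** *Assume (Totals) with $\Lambda$ positive definite. Let $\Gamma=(1-\gamma)\Gamma'+\gamma\Gamma_0$, where $\Gamma'\in\mathcal G^*$ and $\gamma\in(0,1]$, and fix $L>0$. For each $s$ there is a Markov kernel from $\Omega^s$ to $\mathbb R^q$ with the following property.*

*Draw $\omega_1,\dots,\omega_s$ i.i.d. from $\Gamma$, and draw $X_1$ from the kernel. Then, for every $z\in\{0,1\}^s$, the law of $(X_1,o_1^{(z_1)},\dots,o_s^{(z_s)})$ is within total variation distance $Cs^{-L}$ of its law under (Totals). The constant $C$ does not depend on $s$ or $z$.*

**Lemma A.3.** *In any working model, independently replace each observed record, with probability $\varepsilon$, by a fresh draw from the marginal law of a record in the same arm. Keep $X$ and $Z$. The law of the data changes by at most $\sqrt{2\varepsilon J\kappa}$ in total variation.*

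## B Proofs of the Results in the Main Paper

### B.1 Proof of Proposition 2.1

If two signs have means $x$ and $y$, their probability of agreeing ranges from $|x+y|/2$ to $1-|x-y|/2$. This range has length $1-\max(|x|,|y|)\ge1-|x|-|y|$.

(a) Pinsker's inequality gives $E|E(a_j\mid X,\omega_{-j})|\le\{2I(a_j;X\mid\omega_{-j})\}^{1/2}$, and likewise for $b_j$. Average over $j$ and apply Jensen's inequality.

(b) Within each label $\ell$, permutations attain both ends of the range for the empirical means. The length is therefore at least
$$1-\frac1J\sum_\ell\Big|\sum_{j\text{ with label }\ell}a_j\Big|-\frac1J\sum_\ell\Big|\sum_{j\text{ with label }\ell}b_j\Big|.$$
The first sum over $\ell$ is at most $R=\max_{f\in\mathcal F(X)}f^\top a$, where $\mathcal F(X)$ is a set of at most $2^{64}e^H\le e^{H+45}$ sign vectors.

By the chain rule and independence of the profiles,
$$I(a;X)=\sum_jI(a_j;X,a_1,\dots,a_{j-1})\le\sum_jI(a_j;X,\omega_{-j})\le J\kappa.$$
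If $a$ were independent of $X$, we would have $Ee^{\theta R}\le e^{H+45+\theta^2J/2}$ for $\theta>0$. The Donsker–Varadhan inequality thus gives $\theta ER\le J\kappa+H+45+\theta^2J/2$. Optimizing over $\theta$ gives $ER\le\{2J(J\kappa+H+45)\}^{1/2}$. The same argument applies to $b$. ∎

### B.2 Proof of Theorem 3.1

Let $W$ be the matrix with rows $W_k^\top$. Then $W=\mu+[\,0\ \ F\,]$, where $\mu$ is not random. Let $\Pi$ project onto the column space of $\mu$, which has dimension at most $q+d$. This space contains the vector of ones, because the last $d$ entries in each row of $\mu$ sum to $s$. Hence
$$J\widehat M\succeq W^\top(I-\Pi)W=0\oplus F^\top(I-\Pi)F\succeq0\oplus(G-\|\Pi F\|^2I).$$
By Lemma A.1 and Markov's inequality, each of the following fails with probability at most $\alpha/3$:
$$\|\widehat g-E_{\Gamma_J}g\|^2\le\frac3{\alpha J},\qquad \frac{\|G-EG\|}J\le\sqrt{\frac{12}{\alpha K}},\qquad \frac{\|\Pi F\|^2}J\le\frac{3(q+d)}{\alpha K}.$$
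When all three hold, part 2 of Lemma A.1 shows that $\Gamma_J$ satisfies (1). ∎

### B.3 Proof of Theorem 3.2

(a) Write $W_k-EW_k=U_k+(0,F_k)$, where
$$U_k=\Big(X_k-sE_0h,\ \sum_{j\in B_k}\{g(\omega_j)-E_0g\}\Big).$$
The $U_k$ are i.i.d. and centered, with covariance $sS(\Gamma_0)$ and fourth moments $O(s^2)$. Let $U$ be the matrix with rows $U_k^\top$. We treat the four parts of $\widehat M$ in turn.

- By Chebyshev's inequality, $U^\top U/J\to S(\Gamma_0)$ in probability.
- By Lemma A.1 and $\Gamma_J\to\Gamma_0$, we have $G/J\to V(\Gamma_0)$ in probability.
- Condition on the population and let $\Pi$ project onto the columns of $U$. Part 4 of Lemma A.1 gives $\|U^\top F\|/J\le\|U\|\|\Pi F\|/J=O_P(K^{-1/2})$.
- Both $\sum_kU_k$ and $\sum_kF_k$ are $O_P(\sqrt J)$, so centering at $\bar W$ contributes $O_P(1/K)$.

Thus $\widehat M\to M_0=S(\Gamma_0)+\{0\oplus V(\Gamma_0)\}$ and $\widehat g\to E_0g$ in probability.

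Direct expansion gives $gg^\top+p(1-p)\delta\delta^\top=\operatorname{diag}(g)$. So $\mathrm{Cov}_\Gamma(g)+V(\Gamma)$ is constant on $\mathcal G_0$, and on that set $M_0-\{0\oplus V(\Gamma)\}=S(\Gamma)$.

Every subsequence has a further subsequence along which $\widehat M$ and $\widehat g$ converge almost surely. Along it, any limit point of elements of $\widehat{\mathcal G}$ satisfies $E_\Gamma g=E_0g$ and $S(\Gamma)\succeq0$, and so lies in $\mathcal G^*$. The simplex is compact and $\tau_t$ is continuous near $\mathcal G^*$, which proves (a).

(b) Choose $\Gamma'\in\mathcal G^*$ attaining $\mathrm{UB}_t$. Take $\gamma>0$ so small that $\Gamma=(1-\gamma)\Gamma'+\gamma\Gamma_0$ has $\tau_t(\Gamma)>\mathrm{UB}_t-\eta$. Generate the blocks independently as in Lemma A.2, with $L>1/c$.

This population is independent of $Z$, so $\mathrm{CI}$ covers its effect with probability at least $1-\alpha$. That effect converges in probability to $\tau_t(\Gamma)$.

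Given $Z$, the blocks are independent both here and under (Totals). The two laws of the data therefore differ by at most $CKs^{-L}\to0$ in total variation. So, under (Totals), $\mathrm{CI}$ contains a point above $\mathrm{UB}_t-\eta$ with probability at least $1-\alpha-o(1)$. The same argument applies to points below $\mathrm{LB}_t+\eta$. Since $\mathrm{CI}$ is an interval, (b) follows. ∎

### B.4 Proof of Corollary 3.1

The bound on $\kappa$ is (2), since $h$ consists of $2n$ indicators.

Fix $\Gamma\in\mathcal G^*$ and a member $i$. The indicator $\mathrm{NT}_i$ is a function of $o^{(1)}$, and $Y_i^{(0)}$ is a function of $o^{(0)}$. Both are therefore linear in $g$. Let $u\in\mathbb R^{q+d}$ represent the coordinate of $X_k$ that reports $\mathrm{NT}_i$, minus $\mathrm{NT}_i$ itself. Let $v$ represent $Y_i^{(0)}$. Since $\Gamma$ and $\Gamma_0$ give each record the same law,
$$u^\top S(\Gamma)u=\lambda,\qquad v^\top S(\Gamma)v\le\tfrac14,\qquad u^\top S(\Gamma)v=E_0(\mathrm{NT}_iY_i^{(0)})-E_\Gamma(\mathrm{NT}_iY_i^{(0)}).$$
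By the Cauchy–Schwarz inequality, the last difference is at most $\sqrt\lambda/2$ in absolute value. Also, $E_\Gamma(\mathrm{NT}_iY_i^{(1)})$ is constant on $\mathcal G_0$. Summing over $i$ gives $|E_\Gamma A_{\rm NT}-E_0A_{\rm NT}|\le n\sqrt\lambda/2$.

Exchanging the arms gives the same bound for $A_{\rm AT}$. The sum of the three $E_\Gamma A_t$ is constant on $\mathcal G_0$, so $|E_\Gamma A_{\rm CO}-E_0A_{\rm CO}|\le n\sqrt\lambda$. Dividing by $n\pi_t$ proves the bound on the width.

Finally, choose $\lambda$ with $2\sqrt\lambda/\pi_t\le\eta/2$. Theorem 3.2(a) holds along every sequence of block sizes, and hence uniformly in $s$. Any sufficiently large $K$ therefore works. ∎

### B.5 Proof of Theorem 4.1

Let $\Gamma_+$ and $\Gamma_-$ maximize and minimize $\tau_t$ on $\mathcal G_0$. Replace records as in Lemma A.3. Complete each fresh record to a profile in two ways, by drawing the missing record from its conditional law under $\Gamma_+$ and under $\Gamma_-$. Keep $X$ and the profiles of the other clusters. This gives two populations, $\omega^+$ and $\omega^-$, with identical observed data.

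Whatever $Z$ is, the fresh profiles in $\omega^\pm$ are i.i.d. from $\Gamma_\pm$. Each of $(\omega^+,X)$ and $(\omega^-,X)$ is therefore independent of $Z$. So the interval computed from the modified data covers both effects, $\tau^+$ and $\tau^-$, with probability at least $1-2\alpha$.

Put
$$S_A=\sum_j\{A_t(\omega_j^+)-A_t(\omega_j^-)\},\qquad S_N=\sum_j\{N_t(\omega_j^+)-N_t(\omega_j^-)\},\qquad N^+=\sum_jN_t(\omega_j^+).$$
Then $(\tau^+-\tau^-)N^+=S_A-\tau^-S_N\ge S_A-|S_N|$.

Given $Z$, each of these is a sum of independent terms. Let $\nu=\varepsilon Jn\pi_t\Delta_t$. The three means are $\nu$, $0$ and $Jn\pi_t$. The three variances are at most $\varepsilon Jn^2$, $\varepsilon Jn^2$ and $Jn^2$. By Chebyshev's inequality, outside an event of probability at most $27/(\eta^2\pi_t^2\Delta_t^2\varepsilon J)$,
$$S_A\ge(1-\eta/3)\nu,\qquad |S_N|\le\eta\nu/3,\qquad N^+\le(1+\eta/3)Jn\pi_t.$$
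These inequalities imply $\tau^+-\tau^-\ge(1-\eta)\varepsilon\Delta_t$. Lemma A.3 transfers the resulting bound on $|\mathrm{CI}|$ to the original data, which proves (3).

For the second claim, set $\beta=(1-2\alpha)/3$, $\eta=1/2$ and $\varepsilon=\beta^2/\{2(1+J\bar\kappa)\}$. The square root in (3) is at most $\beta$. The last term is also at most $\beta$ once $1/J+\bar\kappa$ is small enough. Hence $E|\mathrm{CI}|\ge\beta\varepsilon\Delta_t/2$. ∎

### B.6 Proof of Theorem 4.2

*Covariates.* Take $c_j=a_jb_j$ for every $j$, and $X_0=\sum_ja_j+\sigma\zeta$. Here $\zeta$ is an independent standard normal variable and $\sigma^2=1/(2\bar\kappa)$. Given $\omega_{-j}$, the covariates reduce to $(c_j,a_j+\sigma\zeta)$. The sign $c_j$ is independent of $a_j$ and also of $b_j$, and given $c_j$ each of these determines the other. In either arm, the mutual information is therefore $I(a_j;a_j+\sigma\zeta)\le1/(2\sigma^2)=\bar\kappa$.

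*Interval.* For an arbitrary profile with $n=2$, define $a_j=1-2D_{j1}^{(1)}$ and $b_j=1-2Y_{j1}^{(0)}$. Call a record *regular* if it can occur in its arm under (Pairs). Compute
$$R=X_0-\sum_j\{Z_ja_j+(1-Z_j)c_jb_j\},\qquad \widehat u=\frac{\sum_jZ_ja_j}m-\frac{\sum_j(1-Z_j)c_jb_j}{J-m},$$
and let $\widehat\tau$ be the fraction of $j$ with $c_j=1$. Report $[0,1]$ if an observed record is irregular or if $|\widehat u|>1/2$. Otherwise report $\widehat\tau\pm C_1(1+R^2)/J$, intersected with $[0,1]$. Here $C_1$ is a large constant depending on $\alpha$ and $p$.

*Coverage.* Fix any profiles, any signs $c_j$ and any $X_0$. We may assume $J>C_1$, since otherwise the interval is $[0,1]$. Let $u_j=a_j-c_jb_j\in\{0,\pm2\}$. Then $\widehat u$ has mean $\bar u$ and variance $O(1/J)$.

Let $J_1$ count the clusters with an irregular record, and let $J_2$ count those with $u_j\ne0$. We have $|\sum_jN_{\rm NT}(\omega_j)-J|\le J_1$ and $|\sum_jA_{\rm NT}(\omega_j)-J\widehat\tau|\le2J_1+J_2$. Therefore
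$$|\tau_{\rm NT}-\widehat\tau|\le(3J_1+J_2)/J.$$
Noncoverage requires both that the second interval is reported and that $3J_1+J_2>C_1(1+R^2)$. There are three cases.

- Suppose $J_1>C_1/6$. Then at least $C_1/12$ irregular records belong to one arm. All of them are missed with probability at most $\max(p,1-p)^{C_1/12}$.
- Suppose $|\bar u|>1$. Then $P(|\widehat u|\le1/2)=O(1/J)=O(1/C_1)$.
- Otherwise, noncoverage requires $J_2>C_1/2$ and $|R|<\sqrt{2J_2/C_1}$. Since $|\bar u|\le1$, we have $\sum_j(u_j-\bar u)^2\ge4J_2-J|\bar u|\ge2J_2$. Also, $R$ is a constant minus $\sum_jZ_ju_j$. By (5), it lies in a given interval of length $w$ with probability $O\{(w+1)/\sqrt{J_2}\}$. Noncoverage thus has probability $O(C_1^{-1/2})$.

Each of these probabilities is at most $\alpha$ when $C_1$ is large.

*Length.* Under the working model, all records are regular, $\bar u=0$ and $R=\sigma\zeta$. The expected length is at most $2C_1(1+\sigma^2)/J+O(1/J)=O\{1/(J\bar\kappa)\}$. It is also at most 1, which gives the claim. ∎

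## C Proofs of the Lemmas

### C.1 Proof of Lemma A.1

We have $\|\delta_j\|^2=2$ and $\mathrm{Cov}(\xi)=v(I-\mathbf 1\mathbf 1^\top/J)$, where $v=p(1-p)J/(J-1)\le1/2$.

For part 1, $E\|\sum_j\xi_j\delta_j\|^2\le v\sum_j\|\delta_j\|^2\le J$.

For part 2, put $\delta_{B_k}=\sum_{j\in B_k}\delta_j$. Then
$$EG/J=vE_{\Gamma_J}\delta\delta^\top-vJ^{-2}\sum_k\delta_{B_k}\delta_{B_k}^\top.$$
The first term lies between $V(\Gamma_J)$ and $V(\Gamma_J)+I/J$. The subtracted matrix is positive semidefinite, with trace at most $Ks^2/J^2=1/K$.

For part 3, let $f=\xi^\top A\xi$ with $A$ symmetric. If $\xi'$ is $\xi$ with entries $i$ and $j$ exchanged, then $f(\xi)-f(\xi')=(\xi-\xi')^\top A(\xi+\xi')$. Since $\xi'$ has the same law as $\xi$, the mean square of this difference is at most $4E\{(A\xi)_i-(A\xi)_j\}^2$. By (4) and the inequality $\sum_{i<j}(x_i-x_j)^2\le J\|x\|^2$,
$$\mathrm{Var}f\le2E\|A\xi\|^2\le\|A\|^2.$$
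Symmetrizing a matrix does not increase its norm, so $\mathrm{Var}(\xi^\top A\xi)\le\|A\|^2$ for every $A$. The entry $G_{ll'}$ is a quadratic form with coefficient $\delta_{jl}\delta_{j'l'}$ when $j$ and $j'$ share a block, and zero otherwise. Summing over $l,l'$ gives the bound $4Ks^2=4J^2/K$.

For part 4, column $l$ of $F$ has covariance at most $\frac12\operatorname{diag}_k(\sum_{j\in B_k}\delta_{jl}^2)$. These matrices sum to $sI$, so $E\|\Pi F\|^2\le s\operatorname{tr}\Pi$. ∎

### C.2 Proof of Lemma A.2

We may assume that $E_0h=0$ and that $s$ is large. We work with $x=X_1/\sqrt s$. Let $O$ be the list of observed records, which has the same law under $\Gamma$ and $\Gamma_0$. All constants below are uniform in $s$, $z$ and the profiles. We first construct a Fourier transform that matches the data exactly, and then approximate it by that of a probability density.

*Step 1: matching conditional means.* The map $S$ is affine on $\mathcal G_0$, and $S(\Gamma_0)\succeq\Lambda\oplus0$. Hence $S(\Gamma)\succeq\gamma\Lambda\oplus0$. Positive semidefiniteness implies that $\mathrm{Cov}_0(h,g)=B\,\mathrm{Cov}_\Gamma(g)$ for some matrix $B$.

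Put $h'=B(g-E_0g)$. Then $E_\Gamma h'g^\top=E_0hg^\top$. The coordinates of $g$ are positive multiples of the indicators of the records, so
$$E_\Gamma(h'\mid o^{(z)})=E_0(h\mid o^{(z)}),\qquad z=0,1. \tag{6}$$
Multiplying $S(\Gamma)$ by $(I,-B)$ on the left and by its transpose on the right gives
$$\Lambda':=\Sigma_X-\mathrm{Cov}_\Gamma(h')\succeq\gamma\Lambda. \tag{7}$$

*Step 2: an exact Fourier identity.* On the support of $\Gamma$, which contains that of $\Gamma_0$, let $w(\omega)=\Gamma_0(\omega)/\Gamma(\omega)$. For $y\in\mathbb C^q$, define
$$\chi(y,\omega)=1+y^\top h'(\omega)+w(\omega)\{e^{y^\top h(\omega)}-1-y^\top h(\omega)\}.$$
Each record has the same law under $\Gamma$ and $\Gamma_0$, so $E_\Gamma(wf\mid o^{(z)})=E_0(f\mid o^{(z)})$ for every $f$. Together with (6), this gives $E_\Gamma(\chi\mid o^{(z)})=E_0(e^{y^\top h}\mid o^{(z)})$. For $u\in\mathbb R^q$, set
$$\Phi(u)=e^{-u^\top\Lambda u/2}\prod_{j=1}^s\chi(\mathrm iu/\sqrt s,\omega_j).$$
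The profiles are independent given $O$. Therefore
$$E_\Gamma\{\Phi(u)\mid O\}=\Phi_0(u\mid O), \tag{8}$$
where $\Phi_0$ is the conditional characteristic function of $x$ under (Totals).

*Step 3: expansion.* Near $y=0$, $\log\chi$ is a convergent power series with real coefficients. It begins
$$y^\top h'+\tfrac12y^\top(whh^\top-h'h'^\top)y.$$
On the ball $\|u\|\le\log s$ we may thus write
$$\Phi(u)=\exp\{\mathrm iu^\top\mu-u^\top\Sigma u/2+R(u)\},$$
where
$$\mu=s^{-1/2}\sum_jh'(\omega_j),\qquad \Sigma=\Lambda+\frac1s\sum_j(whh^\top-h'h'^\top)(\omega_j),\qquad R(u)=\sum_{l\ge3}s^{1-l/2}R_l(\mathrm iu).$$
Each $R_l$ is a real homogeneous polynomial of degree $l$, with $|R_l(y)|\le(C\|y\|)^l$.

The matrix $\Sigma$ is bounded and has mean $\Lambda'$. By (7) and Hoeffding's inequality, the event $\mathcal A=\{\Sigma\succeq\Lambda'/2\}$ fails with probability at most $Ce^{-cs}$.

Fix $M=L+q+1$. On the ball, $R=O(s^{-1/2}\log^3s)$. Truncate the series for $R$ and for the exponential at a sufficiently high fixed order. This gives
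$$|e^{R(u)}-1-Q(\mathrm iu)|\le Cs^{-M}$$
on the ball. Here $Q$ is a real polynomial of bounded degree, with no constant term and with coefficients $O(s^{-1/2})$. On all of $\mathbb R^q$, define
$$\widetilde\Phi(u)=1_{\mathcal A}\,e^{\mathrm iu^\top\mu-u^\top\Sigma u/2}\{1+Q(\mathrm iu)\}.$$

Inside the ball, $|\Phi-\widetilde\Phi|$ is at most $Cs^{-M}$ on $\mathcal A$ and at most $e^{C\log^2s}$ off $\mathcal A$. Outside the ball, $|\Phi_0|$ and $|\widetilde\Phi|$ both have integrals $O(e^{-c\log^2s})$. By (8),
$$E\int\big|\Phi_0(u\mid O)-E_\Gamma\{\widetilde\Phi(u)\mid O\}\big|\,du\le Cs^{-M}\log^qs. \tag{9}$$

*Step 4: positivity.* Let $\widetilde k$ be the inverse Fourier transform of $\widetilde\Phi$. On $\mathcal A$, it integrates to 1 and equals the $N(\mu,\Sigma)$ density times $1+\widetilde Q(x-\mu)$. The polynomial $\widetilde Q$ is real, has bounded degree and has coefficients $O(s^{-1/2})$. So $\widetilde k$ is positive when $\|x-\mu\|\le\log s$, and its negative part has mass $O(e^{-c\log^2s})$.

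On $\mathcal A$, let $k$ be the positive part of $\widetilde k$, normalized to integrate to 1. Off $\mathcal A$, let $k$ be any fixed density. This is the required kernel. It depends on the profiles and not on $z$, and $E\|k-\widetilde k\|_{L^1}=O(s^{-L})$.

Let $f_0(\cdot\mid O)$ be the conditional density of $x$ under (Totals). The total variation distance in the lemma equals $E\int\{f_0-E_\Gamma(k\mid O)\}_+\,dx$. It is at most
$$P_0(\|x\|>s)+Cs^q\,E\sup_x|f_0-E_\Gamma(\widetilde k\mid O)|+E\|k-\widetilde k\|_{L^1}.$$
The first term is exponentially small because $h$ is bounded. By Fourier inversion and (9), the second is $O(s^{q-M}\log^qs)=O(s^{-L})$. The third was bounded above. ∎

### C.3 Proof of Lemma A.3

Let $P^\circ$ be the law of the data when $X$ is replaced by an independent copy. Under $P^\circ$, the records are independent given $(X,Z)$. Let $f$ be the density of the actual law with respect to $P^\circ$, and let $E_j$ average over record $j$ under $P^\circ$. The modified data have density $\mathcal Tf$, where
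$$\mathcal T=\prod_j\{(1-\varepsilon)I+\varepsilon E_j\}.$$
The $E_j$ are commuting orthogonal projections, so $\mathcal T\succeq I-\varepsilon\sum_j(I-E_j)$. Jensen's inequality gives $\sqrt{\mathcal Tf}\ge\mathcal T\sqrt f$. The Hellinger affinity of the two laws therefore satisfies
$$E^\circ\sqrt{f\,\mathcal Tf}\ \ge\ E^\circ\big(\sqrt f\,\mathcal T\sqrt f\big)\ \ge\ 1-\varepsilon\sum_jE^\circ\{E_jf-(E_j\sqrt f)^2\}.$$

Where $E_jf>0$, let $f_j=f/E_jf$. This is the conditional density of record $j$ given the rest of the data. By Jensen's inequality,
$$(E_j\sqrt{f_j})^2\ge\exp\{-E_j(f_j\log f_j)\}\ge1-E_j(f_j\log f_j).$$
The $j$th term of the sum is thus at most $E^\circ(f\log f_j)$. This is the mutual information, given $Z$, between record $j$ and the rest of the data. Because $Z$ is independent of the population, data processing bounds it by
$$\max_zI(o_j^{(z)};X,\omega_{-j})=\max_zI(o_j^{(z)};X\mid\omega_{-j}).$$
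The affinity is therefore at least $1-\varepsilon J\kappa$. Two laws with affinity $A$ are within total variation distance $\sqrt{1-A^2}\le\sqrt{2(1-A)}$, which proves the lemma. ∎
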